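# Exact Rates and Limiting Directions of Reweighted Nuclear Norm Minimization over Subanalytic Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reweighted trace (log-det) heuristic seeks a low-rank matrix in a convex set by solving a sequence of weighted nuclear norm problems. Mohan and Fazel showed that its cluster points are stationary and its steps tend to zero. For semialgebraic sets, Łojasiewicz arguments add convergence and upper bounds on the error. We determine the asymptotic behavior of the error itself. Suppose the set is closed, convex and subanalytic (for example, semialgebraic), the regularization is fixed, and the subproblems are solved exactly. Then either the iteration terminates, or the ratio of successive errors has a limit ρ ∈ [0,1]. If ρ > 0, the error has a limiting direction. If ρ = 1, it is asymptotic to a fixed nonzero matrix times a negative rational power of the iteration count. No strict complementarity, nondegeneracy or uniqueness is assumed. All these rates occur. For general compact convex sets, we show that the iterates need not converge.**

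## I. Introduction

### A. Background

Let $C\subset\mathbb R^{m\times n}$ be nonempty, closed and convex, and fix $\delta>0$. Write

$$M=\begin{bmatrix}Y&X\\X^T&Z\end{bmatrix},\qquad D=\begin{bmatrix}Y&0\\0&Z\end{bmatrix},\qquad \mathcal D=\{M\succeq0:X\in C\}.$$

To find a low-rank element of $C$, Fazel, Hindi and Boyd [8] proposed to minimize the concave function $g(D)=\log\det(D+\delta I)$ over $\mathcal D$. We also allow a convex data-fitting term $f:\mathbb R^{m\times n}\to[0,\infty)$, and consider

$$\text{minimize } G(M)=f(X)+g(D)\quad\text{subject to } M\in\mathcal D. \tag{1}$$

Starting from $Y^0,Z^0\succeq0$, successive linearization of $g$ gives

$$M^{k+1}\in\arg\min_{M\in\mathcal D}\ f(X)+\langle (D^k+\delta I)^{-1},M\rangle. \tag{2}$$

Minimizers exist by coercivity, and any one may be chosen. For $f=0$, this is the *reweighted trace heuristic*. Eliminating $Y$ and $Z$ turns the last term into twice a weighted nuclear norm of $X$. Thus (2) also covers the regularized reweighted nuclear norm heuristic used for system identification in [13].

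The main theorem of Mohan and Fazel [13, Theorem II.2] states, for $f=0$, that cluster points are stationary and that $M^{k+1}-M^k\to0$. It leaves open whether the iterates converge and how they approach a limit.

### B. Summary of results

Assume that $C$ and $f$ are subanalytic. This includes all semidefinite representable data. We prove that, unless (2) terminates, the ratio of successive errors converges. When its limit is positive, the normalized error converges too. When the limit is one,

$$X^k=X^*+k^{-\alpha}V_X+o(k^{-\alpha}),\qquad V_X\ne0,\quad \alpha\in\mathbb Q_{>0}.$$

We also obtain the order of the steps, outside a sparse set of indices in this last case, and we justify Aitken extrapolation.

Diagonal $2\times2$ examples realize every limiting ratio and every exponent $\alpha$. A compact convex set of diagonal $3\times3$ matrices shows that convergence can fail without subanalyticity.

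### C. Related work

Iteration (2) is a convex-concave procedure, for which the best stationarity gap in $k$ steps is $O(1/k)$ [15]. The strongest general results on the iterates that we know use the Łojasiewicz inequality. See [3] for proximal methods, [12] for difference-of-convex algorithms, and [2], the closest to our setting, for the unit-step conditional gradient method. They prove finite length and bound the error from above by a geometric sequence or a power of $k$. These bounds give neither a limiting ratio, nor a matching lower bound, nor a direction.

Our finite-length statement is this standard argument, once Lemma II.3 is available. The lemma is needed because $g$ does not depend on $X$. It is therefore not strictly concave in $M$, as the proof in [13] assumes, nor strongly concave, as [2] requires.

The existence of a limiting direction for analytic gradient *flows* is Thom's gradient conjecture. It was proved by Kurdyka, Mostowski and Parusiński [10] and extended to polynomially bounded o-minimal structures in [11]. Exact rates for flows appear in [7]. For discrete gradient descent, directional alignment is established in [4] under genericity assumptions.

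We borrow from [10] the normalized objective $F/r^\ell$, the selection of $\ell$, the use of asymptotic critical values, and the correction by a small power of $r$. The proof in [10] differentiates along the flow and relies on a cancellation that discretization errors can destroy. Our replacement is to embed the steps of (2) in subanalytic arcs and to use another point of the arc as a competitor in the subproblem. This resembles the monotonicity argument for the inverse power method with homogeneous functions [9], but needs no homogeneity.

Our nonconvergent example adapts the classical spiral counterexample for gradient methods; see [1]. Nonconvergence of conditional gradient iterates for convex objectives is shown in [5].

## II. Convergence of the reweighted trace heuristic

Throughout, $\|\cdot\|$ is the Frobenius norm, $\Delta_k=\|M^{k+1}-M^k\|$, and $c$ denotes a positive constant that may change from line to line.

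**Definition II.1.** *A point $M^*\in\mathcal D$ is stationary if it solves (2) with $D^*$ in place of $D^k$.*

**Theorem II.2.** *Let $C$ and $f$ be as above and subanalytic. Every sequence generated by (2) satisfies $\sum_k\Delta_k<\infty$ and converges to a stationary point $M^*$. Put $e_k=\|M^k-M^*\|$. Either $e_k=0$ for all large $k$, or $e_k>0$ for all $k\ge1$ and*

$$\rho=\lim_{k\to\infty}e_{k+1}/e_k\in[0,1]$$

*exists. In the latter case:*

1. *If $\rho>0$, then $(M^k-M^*)/e_k$ converges.*
2. *If $\rho<1$, then $\Delta_k/e_k\to1-\rho$ and $\Delta_{k+1}/\Delta_k\to\rho$.*
3. *If $\rho=1$, there are a rational $\alpha>0$ and a matrix $V$, whose off-diagonal block $V_X$ is nonzero, such that*
$$M^k=M^*+k^{-\alpha}V+o(k^{-\alpha}).$$
*Moreover, $\Delta_k=\Theta(k^{-1-\alpha})$ outside a set $J$ of indices with $\sum_{k\in J}1/k<\infty$.*

We prove convergence in this section and the remaining assertions in Section III.

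### A. Controlling $X$ through the weights

**Lemma II.3.** *Let $M$ solve (2) with weight $W=(E+\delta I)^{-1}$, where $E\succeq0$ is block diagonal. For $M'\in\mathcal D$, put $\gamma=f(X')-f(X)+\langle W,M'-M\rangle\ge0$. Uniformly for $E,M,M'$ in a bounded set,*

$$\|X'-X\|=O\big(\|D'-D\|+\sqrt\gamma\big). \tag{3}$$

*If $M'$ solves the corresponding problem for $E'$, then*

$$\|X'-X\|=O\Big(\|D'-D\|+\sqrt{\|E'-E\|\,\|D'-D\|}\Big). \tag{4}$$

*Proof:* The set $\mathcal D$ contains positive definite matrices, so the subdifferential sum rule applies. It gives $\Lambda$ with $-2\Lambda\in\partial f(X)+N_C(X)$ and

$$S=W-\begin{bmatrix}0&\Lambda\\\Lambda^T&0\end{bmatrix}\succeq0,\qquad SM=0. \tag{5}$$

Hence $\gamma\ge\langle S,M'\rangle$. Since $\operatorname{Tr}S=\operatorname{Tr}W$, both $S$ and $\Lambda$ are bounded. Therefore

$$\|S(M'-M)\|^2=\|SM'\|^2\le\|S\|\,\|M'\|\,\langle S,M'\rangle=O(\gamma).$$

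The upper right block of $S(M'-M)$ is $W_{11}(X'-X)-\Lambda(Z'-Z)$, and $W_{11}\succeq cI$. This proves (3).

If $M'$ is optimal for $W'=(E'+\delta I)^{-1}$, then

$$\gamma\le\langle W-W',M'-M\rangle\le\delta^{-2}\|E'-E\|\,\|D'-D\|,$$

which gives (4). ■

### B. Finite length

The following standard estimate will be used twice. It is proved in the Appendix.

**Lemma II.4.** *Let $a_k\downarrow0$, $0<h_k\le1$, $\mu_k\ge0$ and $\theta\in[1/2,1)$. If $a_k-a_{k+1}\ge ch_k\mu_k^2$ and $a_{k+1}^\theta=O(\mu_k)$ for large $k$, then $\sum_{j\ge k}h_j\mu_j=O(a_k^{1-\theta})$.*

Define the Bregman distance

$$B(D',D)=g(D)+\langle\nabla g(D),D'-D\rangle-g(D')\ge0.$$

For $k\ge1$,

$$G(M^k)-G(M^{k+1})=\gamma_k+B(D^{k+1},D^k),$$

where $\gamma_k$ is the quantity $\gamma$ of Lemma II.3 for $E=D^k$, $M=M^{k+1}$ and $M'=M^k$. Thus $G(M^k)$ decreases to a limit $G^*$.

The sublevel sets of $G$ in $\mathcal D$ are bounded, because $f\ge0$ and $\operatorname{Tr}M=\operatorname{Tr}D$. On bounded sets, $B(D',D)\ge c\|D'-D\|^2$. By (3),

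$$G(M^k)-G(M^{k+1})\ge c\Delta_k^2. \tag{6}$$

In particular $\Delta_k\to0$. Passing to the limit in (2) shows that every cluster point is stationary, and by continuity it has value $G^*$.

We now use [6, Theorem 3.1]: if a subanalytic function $H$ has closed domain and is continuous on it, then near any critical point $p$ there is $\theta<1$ with $|H-H(p)|^\theta=O(\operatorname{dist}(0,\partial H))$.

Take $H=G$ on $\mathcal D$ and $H=+\infty$ elsewhere. By (2), $\nabla g(D^{k+1})-\nabla g(D^k)\in\partial H(M^{k+1})$, and this vector is $O(\Delta_k)$. Covering the compact cluster set by finitely many neighborhoods gives $\theta_0\in[1/2,1)$ with

$$(G(M^{k+1})-G^*)^{\theta_0}=O(\Delta_k)$$

for large $k$. By Lemma II.4, the sequence has finite length, converges to a stationary point $M^*$, and satisfies

$$e_k=O\big((G(M^k)-G^*)^{1-\theta_0}\big). \tag{7}$$

If $G(M^k)=G^*$ for some $k\ge1$, then (6) shows that the sequence is constant from that index on. From now on we assume $G(M^k)>G^*$ for all $k\ge1$.

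## III. Rate and direction of convergence

### A. Problem reformulation

On symmetric block diagonal matrices, use the coordinate $x=D-D^*$ and the inner product $(\cdot,\cdot)$ given by $-\nabla^2g(D^*)$. Denote its norm by $|\cdot|$. We write $g$ and $B$ in this coordinate, and take gradients in this inner product. Define

$$F(x)=\min\{G(M):M\in\mathcal D,\ D=D^*+x\}-G^*,$$

and let $K=\{x:|x|\le\varepsilon_0,\ F(x)<\infty\}$, where $\varepsilon_0<1$ is small.

Put $x_k=D^k-D^*$. Then $F(0)\le0$ and $F(x_k)=G(M^k)-G^*>0$. For large $k$, (2) implies that $x_{k+1}$ minimizes $F+B(\cdot,x_k)$ over $K$. Taylor's formula gives

$$\begin{aligned}B(y,x)&=\big(\tfrac12+O(|x|+|y|)\big)|x-y|^2,\\ \nabla_yB(y,x)&=y-x+O\big((|x|+|y|)|x-y|\big).\end{aligned}\tag{8}$$

Call *any* pair $x,y\in K$ a **step** if $F(y)>0$ and $y$ minimizes $F+B(\cdot,x)$ over $K$. For small $\varepsilon_0$, every step satisfies

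$$F(x)-F(y)\ge\tfrac13|x-y|^2. \tag{9}$$

In particular $x,y\neq0$. For a step, write

$$r=|x|,\qquad s=|y|,\qquad \xi=|x/r-y/s|.$$

Then

$$|x-y|^2=(r-s)^2+rs\xi^2,\qquad (x-y,y)=s(r-s)-\tfrac12rs\xi^2. \tag{10}$$

A subscript $k$ refers to the step from $x_k$ to $x_{k+1}$.

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$. Bounded subanalytic sets are definable. Definability is preserved by first-order constructions, including infima, limits and rational powers. Thus $F|_K$ and the set of steps are definable. We use the following standard facts [14].

- **(F1) Curve selection.** If finitely many definable functions converge in $[-\infty,\infty]$ along a sequence in a definable set, they have the same limits along a definable arc in that set.
- **(F2) Puiseux expansion.** Near $0^+$, a definable function of one variable is zero or a convergent Puiseux series $at^\ell+\cdots$, with $a\ne0$ and $\ell\in\mathbb Q$. The series may be differentiated termwise.
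- **(F3) Choice and uniform finiteness.** A definable family of nonempty sets has a definable selection. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, on which the function is $C^1$ and monotone.

All arcs below are definable. One consequence will be used repeatedly.

- **(F4)** Let $q$ be a definable function on a definable set of steps. If $\limsup q\le0$ along every arc with $r\to0$, then there is $\eta>0$ such that $q\le r^\eta$ whenever $r$ is small.

Indeed, the supremum of $\max(q,0)$ over steps with $|x|=r$ tends to zero by (F1), and (F2) applies to it.

Along a curve of steps, the function $t'\mapsto F(y(t'))+B(y(t'),x(t))$ is minimal at $t'=t$. Wherever $y$ and $F(y)$ are differentiable, (8) therefore gives

$$\frac{d}{dt}F(y)=(x-y,\dot y)+O\big((r+s)|x-y|\,|\dot y|\big). \tag{11}$$

Consider an arc of steps with $r,s\to0$, parametrized by $s$. By (F2), $F(y)\sim as^\ell$ for some $a>0$ and $\ell\in\mathbb Q$, and $s\,dy/ds=y+o(s)$. Hence (11) yields an asymptotic Euler identity:

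$$(x-y,y)=(\ell+o(1))F(y)+o(s|x-y|). \tag{12}$$

### B. Descent of the normalized objective

Fix a rational $\ell\ge2$ and numbers $0<b_0<b$. Put $\Phi_\ell(x)=F(x)/|x|^\ell$, omitting the subscript when it is clear. A step is **admissible** if

$$b_0\le\Phi(x)\le b,\qquad \Phi(y)\ge b_0.$$

Set

$$h=r^{\ell-2},\qquad \omega=\xi/h,\qquad \tau=|x-y|/r^{\ell-1},\qquad T=8(2\ell b+1).$$

An admissible step is **slow** if $\tau\le T$, and **fast** otherwise. For $\beta\in(0,1)$, define

$$\Psi(x)=\Phi(x)+|x|^\beta,\qquad \mu=\begin{cases}\omega+r^{\beta/2}&\text{for slow steps},\\ \tau&\text{for fast steps}.\end{cases}$$

**Lemma III.1.** *For each sufficiently small $\beta>0$, all admissible steps with sufficiently small $r$ satisfy $cr\le s\le2r$ and*

$$\Psi(x)-\Psi(y)\ge ch\mu^2,\qquad \xi\le2h\mu. \tag{13}$$

*Uniformly over slow steps, as $r\to0$,*

$$s(r-s)-\tfrac12rs\xi^2=\ell F(y)+o(r^\ell). \tag{14}$$

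*Proof:* Take an arc of admissible steps with $r\to0$, and write its first component as $x(r)=ru(r)$. Then $\Phi(x(r))\to a\in[b_0,b]$. By (F2), the derivatives of $u(r)$ and $\Phi(x(r))$ are $o(1/r)$. Hence, whenever $r'/r$ stays in a compact subset of $(0,\infty)$,

$$|u(r')-u(r)|+|\Phi(x(r'))-\Phi(x(r))|=o(|r-r'|/r). \tag{15}$$

*The ratio of radii.* By (9), $|x-y|^2\le3br^\ell$. If $\ell>2$, then $s/r\to1$ uniformly.

If $\ell=2$, every admissible step is slow. Compare $y$ with the competitor $x(\lambda r)$, where $\lambda=1/(1+2a)$. Since $F(y)>0$, (8) and (15) give

$$\tfrac12(1-s/r)^2\le a\lambda^2+\tfrac12(1-\lambda)^2+o(1)=\frac a{1+2a}+o(1).$$

As $a/(1+2a)\le b/(1+2b)<1/2$, (F4) gives $cr\le s\le2r$ for small $r$. In both cases $\Phi(y)$ is bounded above, because $F(y)\le F(x)$.

*Slow steps.* Along an arc of slow steps, $F(y)$ has exponent $\ell$. Thus (10) and (12) give (14), and (F4) makes it uniform. In particular $r-s\ge cr^{\ell-1}$, so

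$$r^\beta-s^\beta\ge c\beta hr^\beta. \tag{16}$$

Now use the competitor $z=x(s)$, which has the same norm as $y$. By (8) and (15),

$$B(z,x)=(\tfrac12+o(1))(r-s)^2,\qquad F(z)=s^\ell\big(\Phi(x)+o(|r-s|/r)\big).$$

Insert these into $F(y)+B(y,x)\le F(z)+B(z,x)$. By (10), the terms $\frac12(r-s)^2$ cancel. Since $|x-y|\le Tr^{\ell-1}$, what remains is

$$s^\ell\big(\Phi(y)-\Phi(x)\big)\le-\tfrac12rs\xi^2+o(r^{2\ell-2}).$$

Divide by $s^\ell h$ and use $cr\le s\le 2r$. The definable function $(\Phi(y)-\Phi(x))/h+2^{-\ell}\omega^2$ then has nonpositive upper limit along every such arc. By (F4), there is $\eta>0$ such that

$$\Phi(x)-\Phi(y)\ge h(2^{-\ell}\omega^2-r^\eta)$$

for all slow steps with small $r$. For $\beta<\eta$, adding (16) proves the first inequality in (13). The second holds because $\xi=h\omega$.

*Fast steps.* Here $\ell>2$, $s/r\to1$, and $|r-s|/r\le h\tau$. For small $r$, (9) gives

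$$\Phi(x)-\Phi(y)=\frac{F(x)-F(y)}{s^\ell}-\Phi(x)\big((r/s)^\ell-1\big)\ge\tfrac14h\tau^2-2\ell bh\tau.$$

Also $|r^\beta-s^\beta|\le h\tau$. Since $\tau>T$, we get $\Psi(x)-\Psi(y)\ge h\tau^2/8$. Finally, $\xi\le|x-y|/\sqrt{rs}\le2h\tau$. ■

**Lemma III.2.** *Either $\Phi_2(x_k)\to\infty$, or there are a rational $\ell\ge2$ and $a\in(0,\infty)$ with $\Phi_\ell(x_k)\to a$.*

*Proof:* We first show that $\Phi_\ell(x_k)$ converges in $[0,\infty]$ for every rational $\ell\ge2$. Suppose $b>\liminf\Phi(x_k)$. Put $b_0=\min(2^{-\ell-1}b,1/12)$ and choose $\beta$ as in Lemma III.1.

Let $k$ be large with $\Psi(x_k)<b$. If the step is admissible, then $\Psi(x_{k+1})<b$ by (13). Otherwise, $\Phi(x_{k+1})<b_0$ or $\Phi(x_k)<b_0$. In the second case, (9) gives $r_{k+1}\ge r_k/2$, so $\Phi(x_{k+1})\le2^\ell b_0$. Either way $\Phi(x_{k+1})\le b/2$, and again $\Psi(x_{k+1})<b$. By induction $\limsup\Phi(x_k)\le b$, which proves the claim.

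It remains to treat the case $\Phi_2(x_k)\to0$. By (9),

$$d_k:=|x_k-x_{k+1}|/r_{k+1}\to0.$$

Fix $N>1/(1-\theta_0)$, and let $\mathcal P$ be the set of steps with $s|x-y|\le4NF(y)$. If $k$ is large and step $k$ is outside $\mathcal P$, then (9) gives

$$\frac{F(x_k)}{F(x_{k+1})}\ge1+\tfrac43Nd_k\ge(1+d_k)^N\ge\Big(\frac{r_k}{r_{k+1}}\Big)^N.$$

If this held for all large $k$, then $F(x_k)/r_k^N$ would be bounded, contradicting (7). So infinitely many steps of the sequence lie in $\mathcal P$.

The definable function $Q=(x-y,y)/F(y)$ is bounded on $\mathcal P$. Pass to a subsequence of these steps on which $Q$ converges, say to $\ell$. By (12), along any arc in $\mathcal P$ with $r,s\to0$, the limit of $Q$ is the Puiseux exponent of $F(y)$. Hence $\ell$ is rational by (F1).

Pass to a further subsequence on which $\Phi_\ell(y)\to a\in[0,\infty]$. By (F1), some arc in $\mathcal P$ has $r,s\to0$, $Q\to\ell$ and $\Phi_\ell(y)\to a$. Its exponent is $\ell$, so $0<a<\infty$. Since $\Phi_2(x_k)\to0$, we have $\ell>2$. By the first part of the proof, the whole sequence $\Phi_\ell(x_k)$ tends to $a$. ■

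### C. A gradient inequality on small spheres

**Lemma III.3.** *Fix $\ell,b_0,b$ as in Section III-B, and let $a\in(b_0,b)$. There are $\theta\in[1/2,1)$ and $\eta'>0$ such that all slow steps with $r$ and $|\Phi(y)-a|$ sufficiently small satisfy*

$$c|\Phi(y)-a|^\theta\le\omega+r^{\eta'}.$$

*Proof:* We consider only slow steps small enough for Lemma III.1. Define

$$\sigma_s(v)=\inf\{\omega:|y|=s,\ \Phi(y)=v\},\qquad \sigma(v)=\liminf_{s\to0,\ v'\to v}\sigma_s(v'),$$

where $\inf\emptyset=\infty$ and $v'=v$ is allowed. We show that $1/\sigma$ is integrable.

Whenever $\sigma_s(v)<\infty$, choose definably a step with $|y|=s$, $\Phi(y)=v$ and $\omega\le\sigma_s(v)+s$. Fix $s$, put $u=y/s$, and let a dot denote $d/dv$. By (F3), the coordinates of $u$ are piecewise $C^1$ and monotone, with a number of pieces bounded independently of $s$. Hence $\int|\dot u|\,dv=O(1)$.

Since $(y,\dot y)=0$, we have $|(x-y,\dot y)|\le r\xi|\dot y|$. Apply (11) with $F(y)=s^\ell v$, $|x-y|\le Tr^{\ell-1}$ and $cr\le s\le2r$. This gives $c\le(\omega+s)|\dot u|$, and therefore

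$$\int\frac{dv}{\sigma_s(v)+2s}=O(1)\quad\text{uniformly in }s. \tag{17}$$

Fix a rational $w>0$. For small $s$, the set $\{v:\sigma_s(v)<w\}$ consists of a fixed number of points and intervals. Their endpoints are bounded definable functions of $s$, so they converge as $s\to0$. If $\sigma(v)<w$ and $v$ is not one of these finitely many limits, then $v$ is interior to a limiting interval. Thus $\sigma_s(v)<w$ for all small $s$.

It follows that $\limsup_{s\to0}\sigma_s(v)\le\sigma(v)$ outside a countable set. Fatou's lemma and (17) give $\int dv/\sigma(v)<\infty$.

Apply (F2) to $\min(\sigma,1)$ on each side of $a$. Integrability forces $\sigma(v)\ge c|v-a|^\theta$ on a closed neighborhood of $a$, for some rational $\theta\in[1/2,1)$. Along any arc of slow steps with $r\to0$ and $\Phi(y)$ in this neighborhood, the function $c|\Phi(y)-a|^\theta-\omega$ therefore has a nonpositive limit. Now apply (F4). ■

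### D. Proof of Theorem II.2

*The superlinear case.* Suppose $\Phi_2(x_k)\to\infty$. Comparing $y$ with $0$ and using the concavity of $g$, every step satisfies

$$F(y)\le B(0,x)-B(y,x)\le(\nabla g(0)-\nabla g(x),y)=O(rs).$$

Hence $r_{k+1}/r_k=O(1/\Phi_2(x_{k+1}))\to0$. Applying (4) to $M^{k+1}$ and $M^*$ gives

$$e_{k+1}=O\big(r_{k+1}+\sqrt{r_kr_{k+1}}\big)=o(r_k)=o(e_k).$$

Thus $\rho=0$, and assertion 2 follows from the triangle inequality.

In all other cases, Lemma III.2 gives $\Phi_\ell(x_k)\to a\in(0,\infty)$. Take $b_0=a/2$ and $b=2a$, so that all late steps are admissible.

*The direction of the weights.* Choose $\beta\le\eta'$ small enough for Lemma III.1, and put $a_k=\Psi(x_k)-a$. By (13), $a_k$ eventually decreases to zero, with $a_k-a_{k+1}\ge ch_k\mu_k^2$.

For slow steps, Lemma III.3 and $\theta\ge1/2$ give

$$a_{k+1}^\theta=O(\omega_k+r_k^{\eta'}+r_k^{\beta\theta})=O(\mu_k).$$

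For fast steps the same bound holds because $\mu_k\ge1$. Lemma II.4 now gives

$$\sum_kh_k\mu_k<\infty. \tag{18}$$

By (13), $\sum_k\xi_k<\infty$. Hence $x_k/r_k$ converges to a unit vector $u$.

*The ratio.* If $\ell>2$, then $r_{k+1}/r_k\to\rho:=1$. If $\ell=2$, all late steps are slow, and (14) with $\xi_k\to0$ gives

$$r_{k+1}/r_k\to\rho:=1/(1+2a)\in(0,1).$$

*The direction of $X^k$.* Consider the definable set of pairs $(E,M)$ near $(D^*,M^*)$ such that $M$ solves (2) with weight $(E+\delta I)^{-1}$. Put $t=|D-D^*|$. Along the sequence $(D^{k-1},M^k)$,

$$t\to0,\qquad (E-D^*)/t\to u/\rho,\qquad (D-D^*)/t\to u. \tag{19}$$

By (4), $(X^k-X^*)/r_k$ is bounded. Let $U$ and $U'$ be two of its cluster values. By (F1), there are two arcs of pairs, parametrized by $t$ and satisfying (19), along which $(X-X^*)/t$ tends to $U$ and $U'$ respectively. At equal $t$, their $E$ components and their $D$ components differ by $o(t)$. Then (4) gives $U=U'$. Consequently,

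$$M^k-M^*=r_k(V_0+o(1)),\qquad V_0\ne0. \tag{20}$$

This proves $e_{k+1}/e_k\to\rho$ and assertion 1. It also gives $M^k-M^{k+1}=r_k((1-\rho)V_0+o(1))$, which proves assertion 2.

*The sublinear rate.* Let $\ell>2$. Since $r_{k+1}/r_k\to1$,

$$\frac1{h_{k+1}}-\frac1{h_k}=(\ell-2+o(1))\frac{r_k-r_{k+1}}{r_k^{\ell-1}}.$$

On slow steps $rs\xi^2=O(r^{2\ell-2})=o(r^\ell)$, so by (14) the right side tends to $\ell(\ell-2)a$. On fast steps it is $O(\tau_k)$, and $\tau_k\ge1$. Summing gives

$$\frac1{h_k}=\ell(\ell-2)ak+o(k)+O\Big(\sum_{j<k,\ j\text{ fast}}\tau_j\Big).$$

The sequence $F(x_k)\sim ar_k^\ell$ is decreasing, so $h_k=O(h_j)$ uniformly for $j\le k$. Since $h_k\to0$, (18) and dominated convergence show that the last sum is $o(1/h_k)$. Therefore

$$r_k\sim\big(\ell(\ell-2)ak\big)^{-\alpha},\qquad \alpha=\frac1{\ell-2}.$$

With (20), this gives the expansion in assertion 3. The Appendix shows that $V_X\ne0$.

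Finally, let $J$ contain the indices $k$ for which step $k$ or step $k-1$ is fast. Since $h_k=\Theta(1/k)$, (18) gives $\sum_{k\in J}1/k<\infty$. For large $k\notin J$, both steps have length $\Theta(r_k^{\ell-1})=\Theta(k^{-1-\alpha})$, by slowness and (14). By (4), $\Delta_k$ has the same order. ■

## IV. Application to system identification, and examples

### A. System identification and extrapolation

The identification method of [13] fits an output sequence $\hat Y$ by repeatedly minimizing

$$\frac\lambda2\|\hat Y-Y_{\rm meas}\|^2+\big\|(Y^k+\delta I)^{-1/2}\,\mathcal H(\hat Y)\,(Z^k+\delta I)^{-1/2}\big\|_*.$$

Here $\mathcal H$ is the linear map that forms a block Hankel matrix and removes the input directions. This is (2) with

$$C=\operatorname{range}\mathcal H,\qquad f(X)=\lambda\|\mathcal H^\dagger(X-\mathcal H(Y_{\rm meas}))\|^2,$$

where $\mathcal H^\dagger$ is the pseudoinverse. The fitted output is $\hat Y^k=Y_{\rm meas}+\mathcal H^\dagger(X^k-\mathcal H(Y_{\rm meas}))$. With exact subproblem solutions, Theorem II.2 therefore applies to every data set and all $\lambda,\delta>0$.

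The limiting direction also lets us cancel the leading error term without knowing the rate.

**Corollary IV.1.** *In Theorem II.2, put $N_j=M^j$ if $0<\rho<1$, and $N_j=M^{2^j}$ if $\rho=1$. Let $q_j=\|N_{j+1}-N_j\|/\|N_j-N_{j-1}\|$. Then*

$$N_{j+1}+\frac{q_j}{1-q_j}(N_{j+1}-N_j)=M^*+o(\|N_{j+1}-M^*\|).$$

*Proof:* We have $N_j-M^*=\epsilon_j(V+o(1))$ with $V\ne0$ and $\epsilon_{j+1}/\epsilon_j\to q\in(0,1)$, where $q=\rho$ or $q=2^{-\alpha}$. Hence $q_j\to q$, and the terms of order $\epsilon_j$ cancel. ■

### B. Every rate occurs

In the remaining examples, $f=0$, $Y^0=Z^0=I$, and $C$ consists of positive semidefinite matrices. For $M\in\mathcal D$,

$$Y+Z-2X=[I,\,-I]\,M\,[I,\,-I]^T\succeq0,$$

with equality only if $Y=Z=X$. By induction, $Y^k=Z^k=X^k$ for $k\ge1$, and $X^{k+1}$ minimizes $\operatorname{Tr}(Y^k+\delta I)^{-1}X$ over $C$.

Fix $\kappa>0$ and a rational $\ell>1$. Put $p(t)=(1+\kappa t^\ell)/(1+t)$ and $w(t)=p(t)/(1+t)$. On a small interval $[0,\varepsilon]$, the function $p$ is strictly convex, with $p\ge1/2$, $p'\le-1/2$ and $w'<0$. Take the closed convex semialgebraic set

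$$C=\{\delta\operatorname{diag}(t,v-1):0\le t\le\varepsilon,\ v\ge4p(t)\}.$$

All iterates have $v=4p(t)$, and $t_1=\varepsilon$. For $k\ge1$, the number $t_{k+1}$ minimizes $w(t_k)t+p(t)$. The derivative of this function is negative at $0$ and positive at $t_k$. Hence $0<t_{k+1}<t_k$ and

$$w(t_{k+1})-w(t_k)=\frac{\kappa\ell\,t_{k+1}^{\ell-1}}{1+t_{k+1}}.$$

It follows that $t_k\to0$. Since $w'(0)=-2$,

$$t_k-t_{k+1}\sim\tfrac12\kappa\ell\,t_{k+1}^{\ell-1}.$$

Thus $\ell<2$ gives $\rho=0$, and $\ell=2$ gives $\rho=1/(1+\kappa)$. For $\ell>2$ we get $\rho=1$ and $\alpha=1/(\ell-2)$.

### C. Nonconvergence on a general convex set

**Proposition IV.2.** *For every $\delta>0$ there is a compact convex set of diagonal $3\times3$ matrices on which the reweighted trace heuristic, started from $Y^0=Z^0=I$, has unique subproblem solutions and does not converge.*

*Proof:* Let $v_1,v_2\in\mathbb R^3$ be orthonormal and orthogonal to $\mathbf 1$. Define

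$$z^k=\frac{\mathbf 1}{3k}+(1+k^{-1/4})\big(v_1\cos\log k+v_2\sin\log k\big).$$

The cluster set of this sequence is a circle. We let $z^\infty$ denote any point of that circle, with the convention $1/\infty=0$. For $j\le\infty$ and $d=z^j-z^k$, put

$$L_k(j)=\sum_{i=1}^3\exp(d_i)-3=\frac1j-\frac1k+\sum_{i=1}^3\big(\exp(d_i)-1-d_i\big).$$

The last sum is at least $c\|d\|^2$, and it equals $(\frac12+O(\|d\|))\|d\|^2$. For each fixed $\nu\ge1$,

$$k^2L_k(k+\nu)\to-\nu+\nu^2/2. \tag{21}$$

Suppose $L_k(j)<0$. Then $j>k$ and $c\|d\|^2\le1/k-1/j$. Comparing radii gives $k^{-1/4}-j^{-1/4}=O(k^{-1/2})$, so $j/k\to1$. Comparing angles then gives $\|d\|\ge(j-k)/(2k)$ for large $k$. Hence $j-k$ is bounded. By (21), there is $k_0$ such that $j=k+1$ is the unique minimizer of $L_k$ for every $k\ge k_0$.

Let $P_j=A\operatorname{diag}(\exp(z^j-z^{k_0}))-\delta I$, with the exponential taken entrywise and the constant $A$ so large that all $P_j$ are positive definite. Let $C$ be the convex hull of the closure of $\{P_j:j\ge k_0\}$. Since

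$$\operatorname{Tr}(P_k+\delta I)^{-1}(P_j+\delta I)=L_k(j)+3,$$

the weight determined by $P_k$ selects $P_{k+1}$ uniquely. The initial weight is proportional to the one determined by $P_{k_0}=(A-\delta)I$. Hence $X^k=P_{k_0+k}$, whose cluster set is a closed curve. ■

## V. Conclusions

For subanalytic convex data, fixed $\delta$ and exact subproblem solutions, the reweighted trace heuristic either terminates or has a limiting error ratio. When this ratio is positive, the error has a limiting direction. When it is one, the error follows an exact power law. For general convex sets, the subsequential statement of [13] cannot be strengthened to convergence.

We have not shown that a limiting direction exists when $\rho=0$, or that the exceptional set $J$ can be removed. Extending the analysis to a vanishing parameter $\delta$ would also be of interest.

## Appendix

*Proof of Lemma II.4.* It suffices to show that $h_k\mu_k=O(a_k^{1-\theta}-a_{k+1}^{1-\theta})$ and then sum. If $a_k=0$, then $\mu_k=0$. If $a_{k+1}\ge a_k/2>0$, then $\mu_k\ge ca_k^\theta$. So $h_k\mu_k=O((a_k-a_{k+1})a_k^{-\theta})$, and the claim follows from the concavity of $t^{1-\theta}$. If $a_{k+1}<a_k/2$, then

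$$h_k\mu_k\le(h_k\mu_k^2)^{1/2}=O(a_k^{1/2})=O(a_k^{1-\theta}-a_{k+1}^{1-\theta}).\quad■$$

*Proof that $V_X\neq0$ when $\rho=1$.* First suppose that $M\succeq0$ satisfies (5) with $W=(D+\delta I)^{-1}=\operatorname{diag}(P,Q)$. The blocks of $SM=0$ give

$$PY=\Lambda X^T,\quad PX=\Lambda Z,\quad Y\Lambda=XQ,\quad X^T\Lambda=ZQ.$$

Thus $YPX=XQZ$. Since $YP=I-\delta P$ and $QZ=I-\delta Q$, this means $PX=XQ$. Consequently,

$$PY^2=Y\Lambda X^T=PXX^T,\qquad Z^2Q=X^T\Lambda Z=X^TXQ.$$

So $Y^2=XX^T$ and $Z^2=X^TX$. In other words, $D$ is the matrix absolute value of $M-D$. This applies in particular to $M^*$.

Now let $\rho=1$. By (20), $D^{k-1}-D^k=o(r_k)$. Put

$$R=\big(I+(D^{k-1}-D^k)/\delta\big)^{-1/2}=I+o(r_k).$$

Let $S$ be the multiplier (5) for $M^k$, and set $\tilde M=RM^kR$ and $\tilde S=R^{-1}SR^{-1}$. Then $\tilde S\tilde M=0$, and the block diagonal part of $\tilde S$ is $(\tilde D+\delta I)^{-1}$. The preceding paragraph therefore applies to $\tilde M$.

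The absolute value is nonexpansive in the Frobenius norm on symmetric matrices, so $\|\tilde D-D^*\|\le\sqrt2\,\|\tilde X-X^*\|$. Since $\tilde M=M^k+o(r_k)$, we obtain $\|X^k-X^*\|\ge cr_k$ for large $k$. Hence $V_X\ne0$. ■
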